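\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
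\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\hq}{\hat{\mathbf{q}}}
\newcommand{\hS}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}

\title{Quantile-based MANOVA revisited: A short proof of bootstrap validity in factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Quantile-based MANOVA compares vectors of marginal quantiles across the cells of a factorial design. Baumeister, Ditzhaus and Pauly derived the limits of its test statistics and of their bootstrap versions from empirical process theory. We obtain both theorems from one computation of a characteristic function. The quantiles of the data and of two bootstrap samples are treated jointly, and a single Taylor estimate is applied first to the resampling and then to the sampling. We need neither a Bahadur representation nor a bound on the increments of an empirical distribution function, and we quote no limit theorem for quantiles or for the bootstrap. Differentiability at the quantiles suffices, and singular covariance matrices are allowed. An example shows that the uniform form of the bootstrap theorem requires a non-degenerate limit.

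\textbf{Keywords:} Bootstrap; Characteristic Function; Factorial Designs; Hoeffding's Condition; Marginal Quantiles

\section{Introduction}
Experiments in the life sciences often record several endpoints per subject under crossed conditions. If the endpoints are skewed or heavy-tailed, medians describe the effects more reliably than means. For this situation, \citet{BDP} developed the quantile-based MANOVA (QMANOVA), building on the univariate procedure of \citet{DFP} and the mean-based tests of \citet{FP}. Its justification consists of two results, Theorems~4 and~9 of their preprint. The first gives the limit of the test statistics, and the second shows that a group-wise bootstrap reproduces the null limit. Their proofs use a Vapnik--Chervonenkis argument, Donsker's theorem and its bootstrap version, the Hadamard differentiability of the quantile map, and two functional delta-methods \citep[see][]{VW}.

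The probabilistic core of these results has a longer history. The joint limit of marginal quantiles can be found in \citet{BR}. The bootstrap was validated for one quantile by \citet{BF} and \citet{Singh}, and for vectors of marginal quantiles by \citet{HH}. The most elementary route that we know of is that of \citet{Ghosh}, which \citet{SW} carried over to the bootstrap for univariate, possibly dependent data. It has four steps. One bounds the increments of the empirical distribution function near the quantile, and one does the same for the bootstrap sample. A lemma of Ghosh then turns these bounds into Bahadur representations. Finally, one applies the central limit theorems for a mean and for a bootstrap mean.

We show that the first three steps can be omitted: the computation behind the fourth already gives the limit of the quantiles, if it is carried out for indicators whose thresholds depend on the sample size. This leads to a proof of both QMANOVA theorems that
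\begin{enumerate}
\item treats the test statistic and its bootstrap version at the same time,
\item does not approximate a quantile by a linear statistic,
\item uses only unconditional weak convergence in Euclidean space, up to a final variance calculation, and
\item assumes only a positive derivative of each marginal distribution function at its quantile.
\end{enumerate}
The individual devices are known. Rewriting an event for a quantile as an event for a count is the classical way to its asymptotic normality \citep[Sec.~2.3.3]{Serfling}. Centring the bootstrap quantile at the \emph{population} quantile is also done by \citet{SW}, whose work is the closest to ours. Deducing a conditional limit from two replicates is an idea of \citet{Hoeffding}; see \citet{BK} for its general form in bootstrap theory. Our contribution is the combination, in which the linearisation is no longer needed. Beyond elementary inequalities, dominated convergence and linear algebra, we rely on L\'evy's continuity theorem and the portmanteau, Slutsky and continuous mapping theorems.

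Section~\ref{sec:setup} fixes the model. Section~\ref{sec:methods} states the two theorems and the joint limit from which they follow. Section~\ref{sec:example} examines a degenerate case, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendix.

\section{Motivation and Set-Up}\label{sec:setup}
The data $\bX$ consist of independent random vectors
\[
\bX_{ij}=(X_{ij1},\dots,X_{ijd})'\sim\PP_i,\qquad i\in\{1,\dots,k\},\ j\in\{1,\dots,n_i\},
\]
and $n=n_1+\dots+n_k$. Let $F_{i\ell}$ be the distribution function of $X_{i1\ell}$ and $\hat F_{i\ell}$ its empirical version. For a fixed $p\in(0,1)$ and any distribution function $F$, put $F^{-1}(p)=\inf\{x: F(x)\ge p\}$. Monotonicity and right-continuity give
\begin{equation}\label{eq:inverse}
F^{-1}(p)\le x\quad\Longleftrightarrow\quad p\le F(x).
\end{equation}
The quantiles $q_{i\ell}=F_{i\ell}^{-1}(p)$ and their estimators $\hat q_{i\ell}=\hat F_{i\ell}^{-1}(p)$ are stacked, group by group, into $\bq,\hq\in\R^{dk}$.

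For a contrast matrix $\bH\ne\zero$ with $dk$ columns, let $\bT=\bH'(\bH\bH')^+\bH$ be the orthogonal projection onto its row space, where $^+$ is the Moore--Penrose inverse. The testing problem is
\[
\mathcal H_0:\bT\bq=\zero\qquad\text{against}\qquad\mathcal H_1:\bT\bq\ne\zero .
\]
Main and interaction effects of the grouping factors correspond to matrices $\bT=\tilde\bT\otimes\bI_d$, where $\tilde\bT\neq\zero$ is an orthogonal projection of $\R^k$.

\section{Statistical Methods}\label{sec:methods}

\subsection{Construction of Tests}
Limits refer to $n\to\infty$. We work under two assumptions.
\begin{ass}\label{ass:sizes}
For each $i$, we have $n_i/n\to\kappa_i>0$.
\end{ass}
\begin{ass}\label{ass:diff}
Each $F_{i\ell}$ has a derivative $f_{i\ell}\in(0,\infty)$ at the point $q_{i\ell}$.
\end{ass}
\citet{BDP} ask in addition for densities and for continuity of the derivative, which we do not use. Assumption~\ref{ass:diff} implies that $F_{i\ell}$ is continuous at $q_{i\ell}$, and hence $F_{i\ell}(q_{i\ell})=p$. The limiting covariance matrix of $\sqrt n(\hq-\bq)$ will be
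\[
\bS=\bigoplus_{i=1}^k\kappa_i^{-1}\bG_i,\qquad
(\bG_i)_{\ell s}=\frac{P(X_{i1\ell}\le q_{i\ell},\,X_{i1s}\le q_{is})-p^2}{f_{i\ell}f_{is}} .
\]
It may be singular, but its diagonal entries $p(1-p)/(\kappa_if_{i\ell}^2)$ are positive.

Given an estimator $\hS$ of $\bS$, the test statistic is
\[
S_n=Q(\sqrt n\,\hq,\hS),\qquad\text{where}\quad Q(\bx,\bA)=(\bT\bx)'\,\bE(\bT,\bA)\,\bT\bx .
\]
There are two versions, the ANOVA-type statistic (ATS) and its modification (MATS):
\[
\bE(\bT,\bA)=\tr(\bT\bA\bT)^{-1}\bI_{dk}\quad\text{(ATS)},\qquad
\bE(\bT,\bA)=(\bT\bA_0\bT)^+\quad\text{(MATS)}.
\]
Here $\bA_0$ is the diagonal part of $\bA$. For the ATS, the matrix $\bE(\bT,\bS)$ exists only if
\begin{equation}\label{eq:nondeg}
\bT\bS\bT\ne\zero .
\end{equation}
So \eqref{eq:nondeg} is understood whenever the ATS is considered, and the ATS may be given any fixed value if the estimated trace is zero. For the MATS we do not assume \eqref{eq:nondeg} unless we say so. The condition holds if $\bS$ is non-singular. It also holds for every $\bT=\tilde\bT\otimes\bI_d$, since then $\tr(\bT\bS\bT)=\sum_i\tilde T_{ii}\,\kappa_i^{-1}\tr(\bG_i)>0$.

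\begin{theorem}[Theorem 4 of \citealp{BDP}]\label{thm:limit}
Suppose that Assumptions~\ref{ass:sizes} and~\ref{ass:diff} hold and that $\hS\pto\bS$.
\begin{enumerate}
\item The eigenvalues $\lambda_1,\dots,\lambda_{dk}$ of $\bE(\bT,\bS)\bT\bS\bT$ are non-negative, and under $\mathcal H_0$
\[
S_n\dto B=\sum_{j=1}^{dk}\lambda_jB_j
\]
with independent $\chi^2_1$-distributed $B_1,\dots,B_{dk}$.
\item Under $\mathcal H_1$, we have $S_n\pto\infty$.
\end{enumerate}
\end{theorem}

\subsection{Bootstrapping the Test Statistic}
The distribution function $G$ of $B$ depends on $\bS$ and is estimated by the bootstrap of \citet{Efron}. Independently for each group $i$, we draw $n_i$ vectors with replacement from $\bX_{i1},\dots,\bX_{in_i}$. With the estimators $\hq^*$ and $\hS^*$ computed from this sample, put
\[
S_n^*=Q\big(\sqrt n(\hq^*-\hq),\hS^*\big),\qquad G_n(x)=P(S_n^*\le x\mid\bX).
\]
We call $\hS^*$ consistent if $P(\|\hS^*-\bS\|>\varepsilon\mid\bX)\pto0$ for all $\varepsilon>0$. Taking expectations shows that this is the same as $\hS^*\pto\bS$ under the joint law of data and resampling. As in the original theorem, consistency is a hypothesis, and any estimator with this property may be used.

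\begin{theorem}[Theorem 9 of \citealp{BDP}]\label{thm:boot}
Suppose that Assumptions~\ref{ass:sizes} and~\ref{ass:diff} hold and that $\hS^*$ is consistent. Then, under both $\mathcal H_0$ and $\mathcal H_1$, the statistic $S_n^*$ converges conditionally in distribution to $B$, that is, $G_n(x)\pto G(x)$ at every continuity point $x$ of $G$. Under \eqref{eq:nondeg}, the function $G$ is continuous on $\R$ and strictly increasing on $[0,\infty)$, and
\begin{equation}\label{eq:uniform}
\sup_{x\in\R}\big|P(S_n^*\le x\mid\bX)-P(B\le x)\big|\pto0 .
\end{equation}
\end{theorem}

The original statement gives \eqref{eq:uniform} without mentioning \eqref{eq:nondeg}. The condition is implicit for the ATS, and Section~\ref{sec:example} shows that it cannot be dropped for the MATS.

The validity of the test follows in the usual way. Suppose that \eqref{eq:nondeg} and the hypotheses of both theorems hold. For $\alpha\in(0,1)$, let $b_\alpha=G^{-1}(1-\alpha)$ and $b_\alpha^*=G_n^{-1}(1-\alpha)$. Since $G(b_\alpha-\varepsilon)<1-\alpha<G(b_\alpha+\varepsilon)$ for all $\varepsilon>0$, Theorem~\ref{thm:boot} gives $b_\alpha^*\pto b_\alpha$. By Theorem~\ref{thm:limit} and Slutsky's theorem, $P(S_n>b_\alpha^*)$ therefore tends to $\alpha$ under $\mathcal H_0$ and to $1$ under $\mathcal H_1$.

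\subsection{Joint Limit of the Quantile Estimators}
Draw two bootstrap samples, independently given $\bX$, and call their quantile vectors $\hq^{(1)}$ and $\hq^{(2)}$. Both theorems come from the following unconditional statement.

\begin{prop}\label{prop:joint}
Under Assumptions~\ref{ass:sizes} and~\ref{ass:diff},
\[
\sqrt n\,\big(\hq-\bq,\ \hq^{(1)}-\hq,\ \hq^{(2)}-\hq\big)\dto(\bZ_0,\bZ_1,\bZ_2),
\]
where $\bZ_0,\bZ_1,\bZ_2$ are independent and $\mathcal N(\zero,\bS)$-distributed.
\end{prop}

Applying \eqref{eq:inverse} directly to $\hq^{(1)}-\hq$ would lead to counts below a random threshold. We therefore centre all three vectors at $\bq$. Their joint distribution function is then \emph{exactly} an orthant probability for counts below deterministic thresholds, and the characteristic function of these counts is easy to compute. This gives the limit $(\bZ_0,\bZ_0+\bZ_1,\bZ_0+\bZ_2)$. Because the convergence is joint, we can subtract the first component afterwards. In the approach of \citet{SW}, this subtraction is carried out on the two Bahadur representations.

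\section{Illustrative Example}\label{sec:example}
We show that \eqref{eq:uniform} can fail for the MATS if $\bT\bS\bT=\zero$. Let $d=2$ and $p=1/2$, and let each $\PP_i$ be the law of $(U,U+U^3)'$ with $U$ uniform on $(-1,1)$. Both marginals have median $0$ and a density that is continuous at $0$ with value $1/2$. Thus the stronger assumptions of \citet{BDP} hold, and all entries of $\bG_i$ equal $1$. For $\bH=(1,-1,0,\dots,0)$, the hypothesis $\mathcal H_0$ is true and $\bT\bS\bT=\zero$. Hence $B=0$ and $G(0)=1$.

Since $u\mapsto u+u^3$ is increasing, $\bH(\hq^*-\hq)=\hat q_{11}^{\,3}-(\hat q_{11}^*)^3$. This vanishes only if $\hat q_{11}^*=\hat q_{11}$, an event whose probability tends to $0$ by Proposition~\ref{prop:joint}. Moreover, a consistent $\hS^*$ has a positive diagonal with probability tending to $1$. Formula \eqref{eq:mp} below now gives $P(S_n^*>0)\to1$. So $G_n(0)\pto0$, and the supremum in \eqref{eq:uniform} tends to $1$ in probability. The conditional convergence in distribution in Theorem~\ref{thm:boot} remains true.

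\section{Conclusion and Outlook}\label{sec:concl}
We have derived the limit theorem and the bootstrap theorem of QMANOVA from the inversion formula \eqref{eq:inverse} and one Taylor estimate. The argument covers both test statistics, all contrast matrices and all quantile levels, with unequal and possibly singular covariance matrices.

Like the two theorems themselves, the proof takes the consistency of the covariance estimators as given. \citet{BDP} discuss three such estimators. For the one that performs best in their simulations, they do not prove the consistency of its resampled version. This is a separate question, which we have not addressed.

\appendix

\section{Mathematical Foundation}
For a probability measure $\mu$, write $\mu h=\int h\,d\mu$ and $\sigma^2_\mu(h)=\mu(h^2)-(\mu h)^2$. The first lemma is the Taylor estimate from the textbook proof of the central limit theorem. Its error bound does not depend on $\mu$, so it also applies when $\mu$ is an empirical measure.

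\begin{lemma}\label{lem:taylor}
Let $\hat\mu$ be the empirical measure of $m$ independent draws from $\mu$, and let $h$ be a real measurable function with $|h|\le c$. Then, with $C$ depending only on $c$,
\[
\Big|\E\exp\big(\ii\sqrt m\,\hat\mu h\big)-\exp\big(\ii\sqrt m\,\mu h-\tfrac12\sigma^2_\mu(h)\big)\Big|\le\frac{C}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Put $y=\int\exp\big(\ii(h-\mu h)/\sqrt m\big)\,d\mu$ and $z=\exp\big(-\sigma_\mu^2(h)/(2m)\big)$. By Taylor's formula, these numbers differ from $1-\sigma_\mu^2(h)/(2m)$ by at most $(2c)^3/(6m^{3/2})$ and $c^4/(8m^2)$, respectively. The left-hand side equals $|y^m-z^m|$, which is at most $m|y-z|$ because $|y|,|z|\le1$.
\end{proof}

\begin{lemma}\label{lem:matrix}
For both statistics, $\bA\mapsto\bE(\bT,\bA)$ is continuous at $\bS$. The matrix $\bE(\bT,\bS)$ is symmetric and positive semidefinite, and $Q(\bx,\bS)>0$ whenever $\bT\bx\ne\zero$.
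\end{lemma}
\begin{proof}
For the ATS this follows from $\tr(\bT\bS\bT)>0$. For the MATS, write $\bT=\bU\bU'$ with $\bU'\bU=\bI$. Every $\bA$ near $\bS$ has a positive diagonal. For any such $\bA$, the matrix $\bU'\bA_0\bU$ is positive definite, and the defining equations of the Moore--Penrose inverse show that
\begin{equation}\label{eq:mp}
(\bT\bA_0\bT)^+=\bU(\bU'\bA_0\bU)^{-1}\bU' .
\end{equation}
All claims can be read off from this formula.
\end{proof}

\section{Proofs}

\subsubsection*{Proof of Proposition \ref{prop:joint}}
We first consider one group, drop its index $i$ and write $m=n_i$. Thus $\bq\in\R^d$, and the observations have law $\PP$. Let $\PP^{(0)}$ be their empirical measure and $\hq^{(0)}=\hq$. Let $\PP^{(1)},\PP^{(2)}$ be the empirical measures of the two bootstrap samples. Inequalities between vectors are meant componentwise.

\emph{From quantiles to counts.} Fix $\bt_0,\bt_1,\bt_2\in\R^d$. For $r\in\{0,1,2\}$, suppressing the dependence on $m$, put
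\[
\bpsi_r(\bx)=\left(\frac{p-\mathbf 1\{x_\ell\le q_\ell+t_{r\ell}/\sqrt m\}}{f_\ell}\right)_{\ell=1,\dots,d},
\qquad \bW_r=\sqrt m\,\PP^{(r)}\bpsi_r .
\]
By \eqref{eq:inverse}, which also holds in the presence of ties,
\begin{equation}\label{eq:switch}
\sqrt m\,(\hq^{(r)}-\bq)\le\bt_r\quad\Longleftrightarrow\quad\bW_r\le\zero .
\end{equation}
The functions $\bpsi_r$ are bounded uniformly in $m$. Outside the hyperplanes $\{x_\ell=q_\ell\}$, which are $\PP$-null sets, all three converge to the function $\big((p-\mathbf 1\{x_\ell\le q_\ell\})/f_\ell\big)_\ell$, whose covariance matrix under $\PP$ is $\bG$.

Now fix $\bu_0,\bu_1,\bu_2\in\R^d$, and set $h_r=\bu_r'\bpsi_r$, $h=h_0+h_1+h_2$ and $\bu=\bu_0+\bu_1+\bu_2$. Then
\begin{equation}\label{eq:moments}
\sqrt m\,\PP h\to-\sum_{r=0}^2\bu_r'\bt_r,\qquad
\sigma^2_\PP(h_r)\to\bu_r'\bG\bu_r,\qquad
\sigma^2_\PP(h)\to\bu'\bG\bu .
\end{equation}
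The first limit holds because $\sqrt m\,\big(p-F_\ell(q_\ell+t/\sqrt m)\big)\to-f_\ell t$ by Assumption~\ref{ass:diff}. The other two follow by dominated convergence.

\emph{The characteristic function.} Given $\bX$, the bootstrap samples are two independent samples of size $m$ from $\PP^{(0)}$. Lemma~\ref{lem:taylor} with $\mu=\PP^{(0)}$, applied to $h_1$ and to $h_2$, yields
\[
\E\Big[\exp\Big(\ii\sum_{r=0}^2\bu_r'\bW_r\Big)\Bigm|\bX\Big]
=\exp\big(\ii\sqrt m\,\PP^{(0)}h\big)\exp\big(-\tfrac12(v_1+v_2)\big)+O(m^{-1/2}),
\]
where $v_r=\sigma^2_{\PP^{(0)}}(h_r)$ and the error bound is deterministic. The averages $\PP^{(0)}h_r$ and $\PP^{(0)}(h_r^2)$ have variances $O(1/m)$. So Chebyshev's inequality and \eqref{eq:moments} give $v_r\pto\bu_r'\bG\bu_r$. Since $0<\exp(-\frac12(v_1+v_2))\le1$, this factor converges in $L^1$, and we may replace it by its limit when taking expectations. To the remaining factor we apply Lemma~\ref{lem:taylor} with $\mu=\PP$. Together with \eqref{eq:moments}, this gives
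\[
\E\exp\Big(\ii\sum_{r=0}^2\bu_r'\bW_r\Big)\to
\exp\Big(-\ii\sum_{r=0}^2\bu_r'\bt_r-\tfrac12\big(\bu'\bG\bu+\bu_1'\bG\bu_1+\bu_2'\bG\bu_2\big)\Big).
\]
The limit is the characteristic function of $(\bY_r-\bt_r)_{r=0,1,2}$, where
\[
(\bY_0,\bY_1,\bY_2)=(\bN_0,\ \bN_0+\bN_1,\ \bN_0+\bN_2)
\]
with independent $\bN_0,\bN_1,\bN_2\sim\mathcal N(\zero,\bG)$. By L\'evy's theorem, $(\bW_r)_r\dto(\bY_r-\bt_r)_r$.

\emph{Back to quantiles.} Every coordinate of every $\bY_r$ is normal with positive variance. Hence the limit law puts no mass on the boundary of the negative orthant, even if $\bG$ is singular. By \eqref{eq:switch} and the portmanteau theorem,
\[
P\big(\sqrt m\,(\hq^{(r)}-\bq)\le\bt_r\text{ for all }r\big)
=P(\bW_r\le\zero\text{ for all }r)\to P(\bY_r\le\bt_r\text{ for all }r).
\]
As the $\bt_r$ were arbitrary, $\big(\sqrt m\,(\hq^{(r)}-\bq)\big)_r\dto(\bY_r)_r$. Subtracting the first block from the other two gives
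\[
\sqrt m\,\big(\hq-\bq,\ \hq^{(1)}-\hq,\ \hq^{(2)}-\hq\big)\dto(\bN_0,\bN_1,\bN_2).
\]
Finally, multiply by $\sqrt{n/n_i}\to\kappa_i^{-1/2}$ and stack the $k$ groups, which are independent together with their bootstrap samples. \qed

\subsubsection*{Proof of Theorem \ref{thm:limit}}
Let $\bV=\bT\bS\bT$ and $\bE=\bE(\bT,\bS)$. Then $\bT\bZ_0$ has the law of $\bV^{1/2}\bN$ with a standard normal vector $\bN$. The matrix $\bV^{1/2}\bE\bV^{1/2}$ is symmetric and positive semidefinite by Lemma~\ref{lem:matrix}, and it has the same eigenvalues as $\bE\bV^{1/2}\bV^{1/2}=\bE\bV$. Diagonalising it shows that, under either hypothesis, all $\lambda_j\ge0$ and
\begin{equation}\label{eq:law}
Q(\bZ_0,\bS)\stackrel{d}{=}\bN'\bV^{1/2}\bE\bV^{1/2}\bN\stackrel{d}{=}B .
\end{equation}
By Lemma~\ref{lem:matrix}, $Q$ is continuous at every point $(\bx,\bS)$. We combine Proposition~\ref{prop:joint} with Slutsky's theorem and the continuous mapping theorem. Under $\mathcal H_0$, this gives
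\[
S_n=Q\big(\sqrt n(\hq-\bq),\hS\big)\dto Q(\bZ_0,\bS).
\]
Under $\mathcal H_1$, it gives $S_n/n=Q(\hq,\hS)\pto Q(\bq,\bS)$, which is positive by Lemma~\ref{lem:matrix}. \qed

\subsubsection*{Proof of Theorem \ref{thm:boot}}
Let $S_n^{(1)},S_n^{(2)}$ be the values of $S_n^*$ in the two bootstrap samples. The covariance estimators of both samples tend to $\bS$ in probability. So, as in the previous proof,
\[
\big(S_n^{(1)},S_n^{(2)}\big)\dto\big(Q(\bZ_1,\bS),Q(\bZ_2,\bS)\big),
\]
and by \eqref{eq:law} the limit consists of two independent copies of $B$. Given $\bX$, the two statistics are independent with distribution function $G_n$. At a continuity point $x$ of $G$, the calculation of \citet{Hoeffding} therefore gives
\[
\E\big[(G_n(x)-G(x))^2\big]
=P\big(S_n^{(1)}\le x,\,S_n^{(2)}\le x\big)-2G(x)P\big(S_n^{(1)}\le x\big)+G(x)^2\to0 .
\]
This proves the first assertion.

Under \eqref{eq:nondeg}, we have $P(\bT\bZ_0\ne\zero)>0$, so some $\lambda_j$ is positive by Lemma~\ref{lem:matrix} and \eqref{eq:law}. Then $B$ has a density that is positive on $(0,\infty)$, which gives the stated properties of $G$. For an integer $K\ge2$, choose $x_j$ with $G(x_j)=j/K$ for $0<j<K$. By monotonicity,
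\[
\sup_{x\in\R}|G_n(x)-G(x)|\le\frac1K+\max_{0<j<K}|G_n(x_j)-G(x_j)| .
\]
The maximum tends to $0$ in probability and $K$ is arbitrary, so \eqref{eq:uniform} follows. \qed

\end{document}
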